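# Exact stretched-exponential rates of ergodicity for Markov transition kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ψ-irreducible aperiodic kernels for which the one-step drift of $e^{aU}$, $0<a<1$, is asymptotic to $-S(a)U^{-1/\rho}e^{aU}$. Here $U$ is essentially unbounded and has petite level sets, and $S$ is a positive, differentiable, concave function that vanishes at 0 and 1. From almost every starting point, the distance to stationarity is shown to be $\exp\{-(c+o(1))n^\beta\}$, and $c$ is computed in total variation and in every $e^{\alpha U}$-norm, $\alpha<1$.

We also compute the best constant in the rate attached to a single drift condition $PV\le V-\phi\circ V+b\mathbb 1_C$, over all $V$ and all concave $\phi$. It is strictly smaller than the true one.

The results apply to the random walk Metropolis algorithm in any dimension, for bounded targets with smooth, asymptotically homogeneous Weibull-type tails, and for proposals that have finite variance or are normally attracted to an isotropic stable law. They also apply to a non-linear state-space model with light-tailed noise.

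*MSC:* 60J05; 60J22; 60F10

*Keywords:* Subgeometric ergodicity; Drift conditions; Lower bounds; Metropolis algorithm

## 1. Introduction

Consider a Markov chain $\{\Phi_n\}$ with kernel $P$ on a set $\mathscr X$ whose σ-field is countably generated. Throughout, $P$ is ψ-irreducible and aperiodic. For these notions, and for petite and accessible sets, see Meyn and Tweedie (1993), hereafter MT. We write
$$\sigma_C:=\inf\{n\ge0:\Phi_n\in C\},\qquad \tau_C:=\inf\{n\ge1:\Phi_n\in C\},\qquad \|\mu\|_f:=\sup_{|g|\le f}|\mu(g)|,$$
and $\|\mu\|_{\rm TV}$ when $f=1$. The letter $K$ denotes a finite constant that may change from line to line.

We are concerned with rates $r(n)=\exp(cn^\beta)$, where $c>0$ and $0<\beta<1$. Upper bounds at such rates rest on the following case of Theorem 2.1 of Tuominen and Tweedie (1994).

**Proposition 1.** *Let $f\ge1$ be measurable and $C$ be petite. Suppose that $\mathbb E_x[\sum_{j<\tau_C}r(j)f(\Phi_j)]$ is bounded on $C$. Then $P$ has a unique invariant probability $\pi$, which is equivalent to ψ and satisfies $\pi(f)<\infty$. Moreover $r(n)\|P^n(x,\cdot)-\pi\|_f\to0$ at every $x$ where this expectation is finite.*

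Fort and Moulines (2003), hereafter FM, control the polynomial analogues of these moments by nested drift conditions, and deduce such conditions from a single inequality
$$PV\le V-\phi\circ V+b\mathbb 1_C. \tag{1}$$
For the Metropolis algorithm with a Weibull tail they are led to $\phi(v)\propto v\log^{-s}v$ with $s>0$. Their Remark 4 conjectures that such a drift yields a rate $\exp(cn^\beta)$. This was proved by Douc et al. (2004).

Lower bounds came later; see Brešar and Mijatović (2024) for continuous time and Brown and Rosenthal (2024) for Metropolis chains. As far as we know, these methods identify the exponent $\beta$ but not the constant $c$, so the upper and lower bounds differ by a factor that is itself stretched-exponential. The discrete-time theory of Brešar et al. (2025) leaves the detailed treatment of faster than polynomial rates to future work.

The closest results on the constant concern one-dimensional diffusions. DeBlassie and Smits (2007) found the logarithmic tail of the exit time of Brownian motion with a power-law drift. Yafaev (1982) analysed the associated Schrödinger operators. Defaveri et al. (2024) obtained the relaxation constant of a weakly confined Brownian particle by a formal WKB calculation.

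Here we determine the constant for chains on a general state space, reversible or not, from a one-step computation. We then measure how much is lost by reducing to (1). Examples are in Section 2, and the proofs are in Sections 3–5 and Appendix A.

### 1.1. Exponential drift conditions and exact rates

Fix $\rho>0$ and set $\beta:=\rho/(1+\rho)$, so that $1/\beta=1+1/\rho$ and $\beta/\rho=1-\beta=1/(1+\rho)$. Let $S$ be continuous and concave on $[0,1]$, positive and $C^1$ on $(0,1)$, with $S(0)=S(1)=0$. Let $U:\mathscr X\to[0,\infty)$ be measurable. A *level set* is a set $\{U\le M\}$.

> **E1** Level sets are petite. For each $a\in(0,1)$, $Pe^{aU}$ is bounded on level sets and
> $$\limsup_{U(x)\to\infty}U^{1/\rho}\,(e^{-aU}Pe^{aU}-1)\le-S(a). \tag{2}$$

For a lower bound, (2) has to be sharp. The simplest requirement is the following.

> **E2a** Every set $\{U>M\}$ is accessible, and for each $a\in(0,1)$ the expression in (2) converges to $-S(a)$.

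In anisotropic models (2) is sharp only near the slowest direction. In the following alternative, $\Theta$ measures the distance to that direction. Condition E1 guarantees that $\pi$ exists.

> **E2b** There are a sub-Markov kernel $Q\le P$ and a bounded measurable $\Theta\ge0$ with these properties.
>
> (i) For each $a\in(0,1)$, $U^{1/\rho}(e^{-aU}Qe^{aU}-1)\to-S(a)$ as $U(x)\to\infty$ and $\Theta(x)\to0$.
>
> (ii) For each compact $I\subset(0,1)$ there is $K$ such that, uniformly in $a\in I$ as $U(x)\to\infty$,
> $$Q(\Theta e^{aU})\le\{\Theta+U^{-1/\beta}(K\Theta+o(1))\}\,Qe^{aU}.$$
>
> (iii) There is $K_0$ such that, for every $\varepsilon>0$ and all large $s$, $\pi(|U/s-1|+\Theta\le\varepsilon)\ge e^{-K_0s}$.

For $0\le\alpha<1$ define
$$c(\alpha):=\beta^{-\beta}\Big(\frac1{1-\beta}\int_\alpha^1S(a)^\rho\,da\Big)^{1-\beta}. \tag{3}$$
This function is continuous and strictly decreasing.

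**Theorem 1.** *Assume* E1. *Then $P$ has a unique invariant probability $\pi$, and for all $x\in\mathscr X$ and $\alpha\in[0,1)$,*
$$\limsup_n n^{-\beta}\log\|P^n(x,\cdot)-\pi\|_{e^{\alpha U}}\le-c(\alpha).$$
*If* E2a *or* E2b *also holds, then for π-almost every $x$ and all $\alpha\in[0,1)$,*
$$\lim_n n^{-\beta}\log\|P^n(x,\cdot)-\pi\|_{e^{\alpha U}}=-c(\alpha).$$

**Remark 1.** An exceptional set is unavoidable, since the assumptions allow a point $x$ with $P(x,\cdot)=\pi$.

**Remark 2.** Formula (3) gives the exact trade-off between rate and norm. Interpolating by Hölder's inequality, as FM do for polynomial rates, gives only the chord $(1-\alpha)c(0)$. If $S$ is symmetric about $1/2$, for example, then $c(1/2)=2^{\beta-1}c(0)>c(0)/2$.

### 1.2. The cost of a single drift condition

Call $\phi:[1,\infty)\to(0,\infty)$ *admissible* if it is concave, non-decreasing and differentiable, $\phi'(v)\to0$ as $v\to\infty$, and (1) holds for some measurable $V:\mathscr X\to[1,\infty)$, some $b<\infty$ and some petite $C$. Put
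$$H_\phi(v):=\int_1^v\frac{dy}{\phi(y)},\qquad r_\phi:=\phi\circ H_\phi^{-1}.$$
Douc et al. (2004, Proposition 2.5) prove that $r_\phi(n)\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$.

**Theorem 2.** *Assume* E1, *and* E2a *or* E2b. *Then*
$$\sup_{\phi\ \rm admissible}\ \liminf_n n^{-\beta}\log r_\phi(n)=c_*:=\max_{0\le a\le1}a^{1-\beta}\Big(\frac{S(a)}\beta\Big)^\beta,$$
*and $c_*<c(0)$.*

The function $V$ is arbitrary here. It need not be regular, nor a function of $U$.

**Remark 3.** The nested conditions $D[f,q,C]$ of FM incur no such loss if their number grows with $n$. Let $c<c(0)$. By Proposition 2 below and FM, Proposition 3, there is a level set $C$ for which $D[1,q+1,C]$ holds for every $q$. The drift functions equal 1 on $C$, and the constants satisfy
$$1\le b_0\le\dots\le b_q\le K\sup_j\tbinom{j+q}{q}e^{-cj^\beta}.$$
FM, Proposition 2, then gives $P_x(\tau_C>n)\le(q+2)b_q/\binom{n+q}q$ on $C$. For $q=\lfloor c\beta n^\beta\rfloor$, the inequality $\beta\log s\le s^\beta-1$ yields
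$$\tbinom{j+q}q\big/\tbinom{n+q}q\le\big((j+q)/n\big)^q\le\exp\{c(j+q)^\beta-q/\beta\}.$$
The resulting bound on the return time is therefore at most $\exp\{-(c+o(1))n^\beta\}$.

## 2. Examples

### 2.1. The random walk Metropolis algorithm

Let $\mathscr X=\mathbb R^l$, or $l=1$ and $\mathscr X=(0,\infty)$. The target density is $p\propto e^{-U}$ on $\mathscr X$ and zero elsewhere. From $x$, the algorithm draws $y$ from a density $k$ and moves to $x+y$ with probability $1\wedge p(x+y)/p(x)$.

> **(A1)** $U\ge0$ is bounded on bounded sets and is $C^2$ for large $|x|$. There is a positive $C^2$ function $U_0$ on $\mathscr X\setminus\{0\}$, positively homogeneous of degree $\eta\in(0,1)$, such that
> $$\nabla U=\nabla U_0+o(|x|^{\eta-1}),\qquad \nabla^2U=o(|x|^{2\eta-2})\qquad(|x|\to\infty).$$
>
> **(A2)** $k(y)=k(-y)$, and $k$ is bounded away from zero near the origin. For some $\kappa>0$ and $\gamma\in(0,2]$,
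> $$\int(1-\cos\langle\xi,y\rangle)k(y)\,dy\sim\kappa|\xi|^\gamma\qquad(\xi\to0).$$

A proposal with covariance $\sigma^2I$ has $\gamma=2$ and $\kappa=\sigma^2/2$; no higher moment is needed. Isotropic Student proposals with $\gamma<2$ degrees of freedom are also covered. Set
$$u_*:=\min_{x\in\mathscr X,\,|x|=1}U_0(x),\qquad \omega:=\kappa(\eta u_*^{1/\eta})^\gamma,\qquad \rho:=\frac{\eta}{\gamma(1-\eta)},\qquad\beta=\frac\eta{\eta+\gamma(1-\eta)}. \tag{4}$$
With $\pi=3.14\ldots$ in numerical constants, define
$$s_\gamma(a):=\frac{a^\gamma+(1-a)^\gamma-1}{2\cos(\pi\gamma/2)}\quad(\gamma\ne1),\qquad s_1(a):=-\frac{a\log a+(1-a)\log(1-a)}\pi.$$
In particular $s_2(a)=a(1-a)$.

**Lemma 1.** *Under* (A1–2), *$P$ is Lebesgue-irreducible and aperiodic, and* E1 *and* E2b *hold with $S=\omega s_\gamma$.*

This is proved in Appendix A.1. Theorems 1 and 2 therefore apply, and the first reads as follows.

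**Theorem 3.** *Assume* (A1–2). *For Lebesgue-almost every $x\in\mathscr X$ and all $\alpha\in[0,1)$,*
$$\lim_n n^{-\beta}\log\|P^n(x,\cdot)-\pi\|_{e^{\alpha U}}=-\Big(\frac\omega\beta\Big)^\beta\Big(\frac1{1-\beta}\int_\alpha^1s_\gamma(a)^\rho\,da\Big)^{1-\beta}.$$

Take for instance $p(x)\propto e^{-\sqrt{|x|}}$ on $\mathbb R$. Every proposal in (A2) with variance $\sigma^2$ gives
$$\log\|P^n(x,\cdot)-\pi\|_{\rm TV}\sim-\tfrac38(\pi\sigma/2)^{2/3}\,n^{1/3}.$$
A single drift condition reaches at most the fraction $c_*/c(0)=(3/\pi^2)^{1/3}\approx0.67$ of this constant. A Cauchy proposal with scale $\sigma$ gives $\log\|P^n(x,\cdot)-\pi\|_{\rm TV}\sim-\sqrt{\sigma n/\pi}$. For polynomial targets, the benefit of heavy-tailed proposals was established by Jarner and Roberts (2007).

For $l=1$, $\gamma=2$, $\kappa=1$ and $\alpha=0$, the constant in Theorem 3 is the one derived for a diffusion by Defaveri et al. (2024, Eq. (12)).

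**Remark 4.** For a proposal with covariance $\Sigma$, a linear change of variables gives Theorem 3 with $\kappa=1/2$ and $u_*=\min\{U_0(x):\langle x,\Sigma^{-1}x\rangle=1\}$. For fixed $\det\Sigma$, the best shape is thus that of the centred ellipsoid of least volume containing $\{U_0\le1\}$.

**Remark 5.** The boundedness of $p$ cannot be dropped. FM, Section 2.1.2, state convergence at every polynomial rate for the density $\eta x^{\eta-1}e^{-x^\eta}$ on $(0,\infty)$, which has a pole at 0. That statement fails for every bounded $k$.

Indeed, for $\varepsilon<x\wedge1$ we have $P^n(x,(0,\varepsilon))\le n\|k\|_\infty\varepsilon$, whereas $\pi((0,\varepsilon))\ge\varepsilon^\eta/2$. Choosing $\varepsilon^{\eta-1}=4n\|k\|_\infty$ gives, for large $n$,
$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\ge\tfrac12(4n\|k\|_\infty)^{-\eta/(1-\eta)}.$$
The difficulty is that neighbourhoods of the pole are not petite. Once the pole is removed, say by using the target proportional to $p\wedge1$, Theorem 3 gives the exact constant for their example, with $u_*=1$.

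### 2.2. A non-linear autoregression with light-tailed noise

Let $\Phi_{n+1}=F(\Phi_n)+W_{n+1}$ on $\mathbb R^l$, with $\{W_n\}$ i.i.d. Consider the following assumptions.

> **(N1)** $P$ is Lebesgue-irreducible and aperiodic, and compact sets are petite.
>
> **(N2)** $W_1$ is centred, has covariance $\sigma^2I$ with $\sigma>0$, and $\mathbb Ee^{\varepsilon|W_1|}<\infty$ for some $\varepsilon>0$.
>
> **(N3)** $F$ is measurable and locally bounded, and $|F(x)|=|x|-(r_0+o(1))|x|^{1-d}$ as $|x|\to\infty$, where $r_0>0$ and $1<d<2$.

**Lemma 2.** *Assume* (N1–3). *Put $\eta=2-d$, $u_*=2r_0/(\sigma^2\eta)$, $\gamma=2$ and $\kappa=\sigma^2/2$, and define $\omega,\rho$ by* (4). *Then* E1 *and* E2a *hold with $U(x)=u_*|x|^\eta$ and $S=\omega s_2$.*

See Appendix A.2 for the proof. The formula of Theorem 3 therefore holds for this model, with $\beta=(2-d)/d$. The direction of $F(x)$ is unrestricted, so the chain need not be reversible. Upper bounds for such models appear in FM, Douc et al. (2004) and Meitz and Saikkonen (2022).

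## 3. Upper bounds

The idea is to use all the functions $e^{aU}$ together, letting $a$ depend on the state and on the remaining time.

**Proposition 2.** *Assume* E1. *Let $\alpha\in[0,1)$, $0<c<c(\alpha)$, $f=e^{\alpha U}$ and $r(n)=e^{cn^\beta}$. There is $\bar a<1$ such that, for every sufficiently large level set $C$,*
$$\mathbb E_x\Big[\sum_{j<\tau_C}r(j)f(\Phi_j)\Big]\le Ke^{\bar aU(x)},\qquad x\in\mathscr X. \tag{5}$$
*The invariant probability $\pi$ exists, $\pi(e^{aU})<\infty$ for all $a<1$, and for every level set $C$,*
$$\sup_n\sup_{x\in C}r(n)\|P^n(x,\cdot)-\pi\|_f<\infty. \tag{6}$$

**Proof.** By continuity of $c(\cdot)$ we may increase $\alpha$ slightly, so assume $\alpha>0$. For $\theta\in(0,1)$ put
$$B(a):=\Big(\frac\theta\beta\Big)^\beta\Big(\frac1{1-\beta}\int_\alpha^aS^\rho\Big)^{1-\beta}.$$
Choose $\theta$ and $\bar a\in(\alpha,1)$ so that $B(\bar a)>c$. Differentiating $B^{1+\rho}$ gives
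$$\beta B(a)B'(a)^{1/\rho}=\theta S(a),\qquad\alpha<a\le\bar a. \tag{7}$$

The map $a\mapsto e^{-aU(x)}Pe^{aU}(x)$ is convex. Applying (2) on a fine grid thus shows that (2) is uniform on $[\alpha,\bar a]$. Outside a large level set $C$ we therefore have
$$Pe^{aU}\le\exp\{aU-\theta^{1/2}S(a)U^{-1/\rho}\},\qquad\alpha\le a\le\bar a. \tag{8}$$

Define
$$V_n(x):=\min_{\alpha\le a\le\bar a}\exp\{aU(x)-B(a)n^\beta\}.$$
Fix $x\notin C$, and let $a$ attain the minimum in $V_{n+1}(x)$. Since $B'(\alpha+)=\infty$, we have $a>\alpha$. The left derivative at $a$ is then non-positive, that is, $U(x)\le B'(a)(n+1)^\beta$. By (7), for all $n\ge n_0=n_0(\theta,\beta)$,
$$\theta^{1/2}S(a)U(x)^{-1/\rho}\ge\theta^{-1/2}\beta B(a)(n+1)^{\beta-1}\ge B(a)\{(n+1)^\beta-n^\beta\}.$$
With (8) this gives
$$PV_n(x)\le e^{-B(a)n^\beta}Pe^{aU}(x)\le V_{n+1}(x).$$
Iterating, for $x\notin C$,
$$\mathbb E_x[V_{n_0}(\Phi_j);\tau_C>j]\le V_{n_0+j}(x)\le\exp\{\bar aU(x)-B(\bar a)j^\beta\}.$$
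As $f\le KV_{n_0}$ and $B(\bar a)>c$, (5) follows for $x\notin C$. For $x\in C$, condition on the first step and use that $Pe^{\bar aU}$ is bounded on $C$. Proposition 1 now gives the statements about $\pi$.

To prove (6) we may enlarge $C$ so that (5) holds. For $0<\alpha<1$, E1 gives $Pf\le f+b$ for some $b$, and hence
$$P^jf\le(1+jb)f. \tag{9}$$
Given a probability $\lambda$ on $C$, adjoin to $\mathscr X$ a new state from which the chain jumps with law $\lambda$. Proposition 1 at that state shows that $r(n)\|\lambda P^n-\pi\|_f$ is bounded. The seminorms $\mu\mapsto r(n)\|\mu P^n-\mu(C)\pi\|_f$ are therefore pointwise bounded on the Banach space of finite signed measures on $C$. Each is continuous by (9), and the Banach–Steinhaus theorem gives (6). □

Every point lies in a level set, so the first assertion of Theorem 1 is proved.

## 4. Lower bounds

From now on we assume E1, and E2a or E2b. Under E2a we take $Q=P$ and $\Theta=0$, so that E2b(i–ii) hold in both cases. For real $n\ge1$, write
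$$A_n(u,\varepsilon):=\{x:|n^{-\beta}U(x)-u|+\Theta(x)\le\varepsilon\}.$$

### 4.1. Long excursions

A *path* is a $C^1$ map $(u,a):[0,T]\to(0,\infty)\times(0,1)$, $T>0$, satisfying the first equation below. Its *cost* is $J$.
$$\dot u=-u^{-1/\rho}S'(a),\qquad J:=\int_0^T\{a\dot u+u^{-1/\rho}S(a)\}\,dt. \tag{10}$$
If $a$ is constant, a path joins any $u_0$ to any $u_1>u_0$ when $S'(a)<0$, and to any $u_1\in(0,u_0)$ when $S'(a)>0$. In both cases
$$J=\{a-S(a)/S'(a)\}(u_1-u_0). \tag{11}$$

The next lemma uses the classical exponential change of measure of large deviation theory; see Freidlin and Wentzell (1998).

**Lemma 3.** *For every path and every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $x\in A_n(u(0),\delta)$,*
$$P_x\big(\Phi_{\lfloor nt\rfloor}\in A_n(u(t),\varepsilon)\text{ for all }t\in[0,T]\big)\ge e^{-(J+\varepsilon)n^\beta}.$$

**Proof.** Put $L=n^\beta$ and $N=\lfloor nT\rfloor$, and note that $L^{-1/\rho}=L/n$. Take any sequence $n\to\infty$ and points $x_n$ with $U(x_n)/L\to u(0)$ and $\Theta(x_n)\to0$. Arguing by contradiction, it suffices to bound the probability from below by $e^{-(J+o(1))L}$ along this sequence.

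Define
$$\Lambda(x,a):=\log\{e^{-aU(x)}Qe^{aU}(x)\},\qquad Q_a(x,dy):=e^{a(U(y)-U(x))-\Lambda(x,a)}Q(x,dy).$$
The function $\Lambda(x,\cdot)$ is convex and smooth. By E2b(i) and Rockafellar (1970, Theorems 10.8 and 25.7),
$$U^{1/\rho}\Lambda\to-S,\qquad U^{1/\rho}\partial_a\Lambda\to-S' \tag{12}$$
locally uniformly in $a$, as $U\to\infty$ and $\Theta\to0$.

Let $a_j=a(j/n)$ and $Y_j=U(\Phi_j)/L$. Let $\zeta$ be the first time $j$ at which $Y_j\notin[\frac12\min u,\,2\max u]$ or $\Theta(\Phi_j)>\theta_n$, where $\theta_n\to0$ is chosen below. Under $\tilde P$, the chain starts at $x_n$, uses the kernel $Q_{a_j}$ at time $j$, and is stopped at $\zeta\wedge N$.

We first control $\Theta$. By E2b(ii) there are positive numbers $\delta_n\to0$, not depending on $\theta_n$, such that
$$(1+K/n)^{-j}\{\Theta(\Phi_j)+\delta_n\},$$
stopped at $\zeta\wedge N$, is a $\tilde P$-supermartingale. With $\theta_n:=(\Theta(x_n)+\delta_n)^{1/2}$, Markov's inequality gives $\tilde P(\Theta(\Phi_{\zeta\wedge N})>\theta_n)\to0$.

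Next we control $Y$. Let
$$M_j:=\sum_{i<j\wedge\zeta}\{U(\Phi_{i+1})-U(\Phi_i)-\partial_a\Lambda(\Phi_i,a_i)\}.$$
For small fixed $|s|$, the conditional logarithmic Laplace transform of an increment is
$$\Lambda(\Phi_i,a_i+s)-\Lambda(\Phi_i,a_i)-s\,\partial_a\Lambda(\Phi_i,a_i)\le\frac Ln\{|s|\varpi(|s|)+o(1)\}.$$
Here $\varpi(0+)=0$, by (12) and the continuity of $S'$. For $\varepsilon',s>0$, the maximal inequality gives
$$\tilde P\big(\max_{j\le N}|M_j|\ge\varepsilon'L\big)\le2\exp\{-L(s\varepsilon'-Ts\varpi(s)-o(1))\}.$$
This tends to zero if $s$ is small enough. Hence, uniformly in $j\le\zeta\wedge N$ and in $\tilde P$-probability,
$$Y_j=u(0)-\frac1n\sum_{i<j}Y_i^{-1/\rho}S'(a_i)+o(1).$$
By (10) and Gronwall's lemma, $\max_{j\le\zeta\wedge N}|Y_j-u(j/n)|\to0$ in probability.

Consequently there are $\varepsilon_n\to0$ for which the event
$$E_n:=\{\zeta>N\}\cap\{\Phi_{\lfloor nt\rfloor}\in A_n(u(t),\varepsilon_n)\text{ for all }t\le T\}$$
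has $\tilde P(E_n)\to1$. On $E_n$, summation by parts and (12) give, uniformly,
$$\sum_{j<N}\big\{a_j(U(\Phi_{j+1})-U(\Phi_j))-\Lambda(\Phi_j,a_j)\big\}=L(J+o(1)).$$
Since $P\ge Q$, undoing the change of measure yields $P_{x_n}(E_n)\ge e^{-L(J+o(1))}\tilde P(E_n)$. □

**Lemma 4.** *There is $K_0$ such that, for all $u,\varepsilon>0$ and all large $n$, $\pi(A_n(u,\varepsilon))\ge e^{-K_0un^\beta}$.*

**Proof.** This is E2b(iii) with $s=un^\beta$, so we need only derive E2b(iii) from E2a. Let $\varepsilon\le1/2$ and $q(s):=\pi(|U/s-1|\le\varepsilon)$.

Fix $a$ with $S'(a)<0$. The paths with this constant $a$ from points of $[1/16,1/2]$ to 1 have duration at most some $T_0$ and cost at most some $J_0$. By Lemma 3 and compactness, for all $s\ge s_0(\varepsilon)$ and all $x$ with $s/16\le U(x)\le s/2$,
$$\sum_{j\le T_0s^{1/\beta}}P^j(x,\{|U/s-1|\le\varepsilon\})\ge e^{-(J_0+1)s}.$$
Integrate against $\pi$. After increasing $s_0$, we obtain
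$$q(s)\ge e^{-(J_0+2)s}\,\pi(s/16\le U\le s/2)\ge e^{-(J_0+2)s}q(s/4).$$
By E2a there is $s_1\ge s_0$ with $\pi(s_1\le U\le2s_1)>0$. The first inequality bounds $q$ away from zero on $[4s_1,16s_1]$. Iterating the second gives the claim with $K_0=2(J_0+2)$. □

**Proposition 3.** *For $0<\alpha<1$ and every level set $C$,*
$$G(n):=\mathbb E_\pi[e^{\alpha U(\Phi_n)};\sigma_C>n]\ge\exp\{-(c(\alpha)+o(1))n^\beta\}.$$

**Proof.** Fix $\bar a\in(\alpha,1)$ and let $\lambda:=(\rho\int_\alpha^{\bar a}S^\rho)^{1-\beta}$. Define $(u,a)$ by
$$u=(S(a)/\lambda)^\rho,\qquad\dot a=-\lambda/(\rho u),\qquad a(0)=\bar a.$$
Then $u^{-1/\rho}S(a)=\lambda$ and $\dot u=-\lambda S'(a)/S(a)$, so this is a path. Since $\int_\alpha^{\bar a}(S/\lambda)^\rho=\lambda/\rho$, it reaches $a=\alpha$ at time $T=1$. Integration by parts gives
$$J=\alpha u(1)-\bar au(0)+\lambda/\rho+\lambda\le\alpha u(1)+\lambda/\beta\le\alpha u(1)+c(\alpha).$$

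For small $\varepsilon$ and large $n$, the event in Lemma 3 implies $\sigma_C>n$ and $U(\Phi_n)\ge(u(1)-\varepsilon)n^\beta$. Lemmas 3 and 4 thus give
$$\liminf_n n^{-\beta}\log G(n)\ge-K_0u(0)-c(\alpha).$$
Finally $u(0)\to0$ as $\bar a\to1$, because $S(1)=0$. □

### 4.2. From excursions to the distance to stationarity

We will show that if convergence were too fast from a non-negligible set, the stationary chain could not make the excursions of Proposition 3. This requires a bound on the time needed to hit a set of small measure. The proof is a quantitative form of the argument in MT, Theorem 14.2.3, which is also used in FM, Proposition 2, and in Douc et al. (2004, Proposition 2.5).

**Lemma 5.** *Let $0<c_0<c(0)$ and let $C$ be a sufficiently large level set. Uniformly over measurable $B\subset C$ with $\pi(B)\ge N^{-(1-\beta)/2}$,*
$$\mathbb E_\pi[\exp(c_0\sigma_B^\beta)]\le\exp\{o(N^\beta)\},\qquad N\to\infty.$$

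**Proof.** Put $r(j)=e^{c_0j^\beta}$, $m=\lceil(\log N)^{2/\beta}\rceil$ and $T=\sigma_B\wedge n$, where $n$ is any integer. By (6), $P^m(x,B)\ge\pi(B)/2$ on $C$ for large $N$.

Split time at the visits to $C$, and use (5) and $r(i+j)\le r(i)r(j)$. This gives
$$\mathbb E_\pi\sum_{j<T}r(j)\le K+K\,\mathbb E_\pi\sum_{j<T}r(j)\mathbb 1_C(\Phi_j)\le K+\frac{2K}{\pi(B)}\mathbb E_\pi\sum_{j<T}r(j)\mathbb 1_B(\Phi_{j+m}).$$
Only indices $j\ge T-m$ contribute to the last sum. The right side is therefore at most $K+A\,\mathbb E_\pi r(T)$, where $A:=2KmN^{(1-\beta)/2}=o(N^{1-\beta})$.

On the other hand, $\sum_{j<t}r(j)\sim t^{1-\beta}r(t)/(c_0\beta)$. For any $\delta>0$ and large $N$, this sum exceeds $(A+1)r(t)$ whenever $t\ge\delta N$. Combining the two bounds,
$$\mathbb E_\pi r(T)\le K+(A+1)r(\delta N).$$
Let $n\to\infty$, and recall that $\delta$ is arbitrary. □

**Proof of the lower bound in Theorem 1.** First let $0<\alpha<1$. Write $f=e^{\alpha U}$, $c=c(\alpha)$ and $d_n(x)=\|P^n(x,\cdot)-\pi\|_f$. By (9),
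$$d_{n+j}(x)\le(1+jb)\,d_n(x). \tag{13}$$
Fix $c'>c$, $c_0\in(c,c(0))$ and a large level set $C$. We claim that
$$B_N:=\{x\in C:d_N(x)\le e^{-c'N^\beta}\}\quad\text{satisfies}\quad\pi(B_N)<N^{-(1-\beta)/2} \tag{14}$$
for all large $N$.

Suppose that this fails along a subsequence. Choose $\varepsilon>0$ with $c(1+\varepsilon)^\beta<c'$, and set $n=\lfloor(1+\varepsilon)N\rfloor$ and $\sigma=\sigma_{B_N}\ge\sigma_C$. We have $\mathbb E_\pi[f(\Phi_n)-\pi(f)]=0$, so the strong Markov property at $\sigma$ gives
$$G(n)\le\pi(f)P_\pi(\sigma>n)+\mathbb E_\pi[d_{n-\sigma}(\Phi_\sigma);\sigma\le n-N]+\sum_{n-N<j\le n}P_\pi(\sigma=j)\sup_Cd_{n-j}.$$

The first term is at most $\exp\{-(c_0+o(1))n^\beta\}$, by Lemma 5. The second is at most $(1+nb)e^{-c'N^\beta}$, by (13). For the third, let $0<c_1<c$. By Lemma 5, (6) and the subadditivity of $t^\beta$, each summand is at most
$$\exp\{-c_0j^\beta-c_1(n-j)^\beta+o(n^\beta)\}\le\exp\{-c_1n^\beta-(c_0-c)(n-N)^\beta+o(n^\beta)\}.$$
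If $c_1$ is close enough to $c$, all three terms are $O(e^{-(c+\delta)n^\beta})$ for some $\delta>0$. This contradicts Proposition 3 and proves (14).

Take $N_i=\lceil i^{4/(1-\beta)}\rceil$. By (14) and the Borel–Cantelli lemma, almost every $x\in C$ belongs to only finitely many $B_{N_i}$. Since $N_{i+1}/N_i\to1$, (13) gives $\liminf n^{-\beta}\log d_n(x)\ge-c'$ for such $x$.

Let $c'\downarrow c$ and $C\uparrow\mathscr X$ along sequences. This proves the lower bound, outside one null set, for all rational $\alpha\in(0,1)$. It extends to all $\alpha\in(0,1)$, because the norms increase with $\alpha$ and $c(\cdot)$ is continuous.

For total variation, Hölder's inequality gives
$$\|\mu\|_{e^{\alpha U}}\le\|\mu\|_{\rm TV}^{1-2\alpha}\,\|\mu\|_{e^{U/2}}^{2\alpha},\qquad0<\alpha<1/2.$$
For $\mu=P^n(x,\cdot)-\pi$ the last factor is bounded in $n$. Hence
$$\liminf_n n^{-\beta}\log\|P^n(x,\cdot)-\pi\|_{\rm TV}\ge-c(\alpha)/(1-2\alpha),$$
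and we let $\alpha\downarrow0$. □

## 5. The best rate from a single drift condition

This section proves Theorem 2. Write $M_*:=\max_aa^{1/\rho}S(a)$, so that $c_*=(M_*/\beta)^\beta$, and let $a_*\in(0,1)$ be a maximiser.

By concavity, $S(a)\ge aS(a_*)/a_*$ on $[0,a_*]$. Therefore
$$(1+\rho)\int_0^1S^\rho>(1+\rho)\int_0^{a_*}S^\rho\ge a_*S(a_*)^\rho=M_*^\rho,$$
which is the inequality $c(0)>c_*$.

To approach $c_*$, let $\theta\in(0,1)$ and $V=e^{a_*U}$. Take $\phi(v)=\theta M_*v\log^{-1/\rho}v$ for large $v$, extended to the left by its tangent. By E1, $\phi$ is admissible, and $\log r_\phi(n)\sim\theta^\beta c_*n^\beta$.

It remains to show that $c_*$ cannot be exceeded. We first check that the trajectories of Lemma 3 avoid any given petite set.

**Lemma 6.** *A petite set is disjoint from $\{U\ge1/\varepsilon,\ \Theta\le\varepsilon\}$ for all small $\varepsilon$.*

**Proof.** Let $U(x_n)\to\infty$ and $\Theta(x_n)\to0$. By E2b(i) with $a=1/4$ and $a=1/2$,
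$$0\le\int\big(e^{(U(y)-U(x_n))/4}-1\big)^2Q(x_n,dy)=Q(x_n,\mathscr X)-1+o(1).$$
So $Q(x_n,\mathscr X)\to1$, and $U(\Phi_1)-U(x_n)\to0$ in $P_{x_n}$-probability. By E2b(ii), also $\Theta(\Phi_1)\to0$ in probability.

This holds for every such sequence. Induction then gives $P^j(x_n,\{U\le M\})\to0$ for all $j$ and $M$. The minorising measure of a petite set charges some level set, so by dominated convergence the $x_n$ cannot all lie in one petite set. □

**Proposition 4.** *Every admissible $\phi$ satisfies $\liminf n^{-\beta}\log r_\phi(n)\le c_*$.*

**Proof.** Suppose that the lower limit exceeds some $c>c_*$. Let $V$ and $C$ be as in (1), and write $H=H_\phi$. We rescale $H$ and $V$, derive a differential inequality for their limits, and show that it has no solution.

*Step 1: scaling limits.* Put $h(s):=H(e^s)$. Since $\phi(v)\le Kv$, our assumption gives $h(s)\le(s/c)^{1/\beta}$ for large $s$.

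The function $\phi(v)-v\phi'(v)$ is non-decreasing, and $\phi(v)/v\to0$. Hence $\phi(v)/v$ is eventually non-increasing, and $h'(s)=e^s/\phi(e^s)$ is eventually non-decreasing. For large $s$ it follows that
$$h'(s)\le h(2s)/s\le Ks^{1/\rho}.$$
In particular $\phi(v)\ge v^{1/2}$ for large $v$. As $\pi(\phi\circ V)\le b$ (MT, Theorem 14.3.7), we get $\pi(V^{1/2})<\infty$.

By the Arzelà–Ascoli theorem, $h(n^\beta s)/n$ converges locally uniformly along a subsequence. The limit $\bar h$ is convex and non-decreasing on $[0,\infty)$, and
$$0\le\bar h(s)\le(s/c)^{1/\beta}. \tag{15}$$

Let $w_n(u,\varepsilon):=n^{-\beta}\inf_{A_n(u,\varepsilon)}\log V$. By Lemma 4 and $\pi(V^{1/2})<\infty$, we have $\limsup_nw_n(u,\varepsilon)\le2K_0u$. Pass to a further subsequence along which $w_n(u,\varepsilon)$ converges for all rational $u,\varepsilon>0$. Because $A_n(u,\varepsilon)\subset A_n(u',\varepsilon+|u-u'|)$, we may then define, for every $u>0$,
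$$w(u):=\lim_{\varepsilon\downarrow0}\liminf_nw_n(u,\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_nw_n(u,\varepsilon)\in[0,2K_0u]. \tag{16}$$

*Step 2: an inequality along paths.* For $j\ge0$, the map $v\mapsto H^{-1}(H(v)+j)$ is increasing and concave (Douc et al., 2004, Proposition 2.1). Also $H(v-\phi(v))\le H(v)-1$ whenever $v-\phi(v)\ge1$. By (1) and Jensen's inequality,
$$H^{-1}\big(H(V(\Phi_j))+j\big),$$
stopped at $\sigma_C$, is a supermartingale.

Take a path from $u_0$ to $u_1$ with duration $T$ and cost $J$. Let $\varepsilon$ be small and let $\delta$ be given by Lemma 3. For large $n$ in the subsequence, choose $x\in A_n(u_0,\delta)$ with $\log V(x)\le(w(u_0)+\varepsilon)n^\beta$. On the event of Lemma 3 the chain avoids $C$, by Lemma 6. The supermartingale inequality therefore gives
$$h\big(n^\beta w_n(u_1,\varepsilon)\big)+\lfloor nT\rfloor\le h\big(n^\beta(w(u_0)+J+2\varepsilon)\big).$$
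Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$:
$$\bar h(w(u_1))+T\le\bar h(w(u_0)+J). \tag{17}$$

*Step 3: a differential inequality.* By (17), $w(u_1)<w(u_0)+J$. Use (11) and let $a\to1$, and then $a\to0$. In both limits $S(a)/S'(a)\to0$. It follows that $w$ is non-decreasing and 1-Lipschitz.

Let $w$ be differentiable at $u$. For the path with constant $a$ and short duration $T$ starting from $u$,
$$w(u)+J-w(u_1)=Tu^{-1/\rho}\{S(a)+(w'(u)-a)S'(a)\}+o(T).$$
Let $\bar h'_+$ be the right derivative of $\bar h$, which is upper semicontinuous. By (17) and convexity, letting $T\to0$,
$$u^{1/\rho}\le\bar h'_+(w(u))\,\{S(a)+(w'(u)-a)S'(a)\}.$$
The infimum over $a\in(0,1)$ of the term in braces is $S(w'(u))$. So $0<w'<1$ almost everywhere, and $w>0$ on $(0,\infty)$. Moreover, the locally Lipschitz function $W:=\bar h\circ w$ satisfies
$$W'\ge u^{1/\rho}\frac{w'}{S(w')}\ge\frac{u^{1/\rho}(w')^{1/\beta}}{M_*}\qquad\text{a.e.} \tag{18}$$

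*Step 4: contradiction.* Put
$$z:=(w/u)^{1/\beta},\qquad y:=M_*Wu^{-1/\beta},\qquad\theta:=(c_*/c)^{1/\beta}<1.$$
By (15), $0\le y\le\beta\theta z$, so $z-y>0$. By (18), and by the convexity of $t^{1/\beta}$, almost everywhere
$$uy'\ge(w')^{1/\beta}-y/\beta,\qquad uz'=\tfrac1\beta(w/u)^{1/\rho}(w'-w/u)\le(w')^{1/\beta}-z.$$
Subtracting,
$$u(z-y)'\le-(1-\theta)z\le-(1-\theta)(z-y).$$
Thus $u^{1-\theta}(z-y)$ is positive and non-increasing on $(0,\infty)$, which forces $z(u)\to\infty$ as $u\to0$. But $z$ is bounded, by (16). □

## Appendix A. Proofs for the examples

### A.1. Proof of Lemma 1

On bounded subsets of the convex set $\mathscr X$, the density $p$ is bounded above and away from zero. By (A2), $P(x,dy)$ dominates there a multiple of $\mathbb 1_{\{|x-y|\le\delta\}}dy$. Hence $P$ is Lebesgue-irreducible and aperiodic, and bounded sets are small, as in Roberts and Tweedie (1996, Theorem 2.2). Since $U\sim U_0$, level sets are bounded.

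*The target.* Write $v=|\nabla U(x)|$, $\vartheta=\nabla U(x)/v$ and $\hat x=x/|x|$. Let $\mathbf e$ be a unit vector with $U_0(\mathbf e)=u_*$. Then $\nabla U_0(\mathbf e)=\eta u_*\mathbf e$. Euler's identity gives
$$|\nabla U_0(x)|\ge\eta U_0(x)/|x|\ge\eta u_*^{1/\eta}U_0(x)^{1-1/\eta},$$
with equality if $\hat x=\mathbf e$. Thus $v\asymp|x|^{\eta-1}$, and as $|x|\to\infty$,
$$\kappa v^\gamma\ge(\omega+o(1))U^{-1/\rho},\qquad\text{with equality if }\hat x\to\mathbf e. \tag{A.1}$$

*The proposal.* Let $\nu_v$ be the image of $k(y)dy/(\kappa v^\gamma)$ under $y\mapsto vy$. It is symmetric, and $\int(1-\cos\langle\xi,z\rangle)\nu_v(dz)\to|\xi|^\gamma$ as $v\to0$.

If $\gamma<2$, let $\nu$ be the isotropic stable Lévy measure with exponent $|\xi|^\gamma$. The convergence theorem for infinitely divisible laws (Sato, 1999, Theorem 8.7) gives
$$\nu_v(g)\to\mathcal L(g):=\nu(g)$$
for every almost everywhere continuous $g$ with $|g|\le K(1\wedge|z|^2)$.

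If $\gamma=2$, then $k$ has covariance $2\kappa I$. Dominated convergence gives $\nu_v(g)\to\mathcal L(g):=\Delta q$, the Laplacian of $q$, whenever $g$ is bounded and $g=q+o(|z|^2)$ at the origin for a quadratic form $q$.

In both cases $\mathcal L$ is invariant under orthogonal maps, $\nu_v(1\wedge|z|^2)$ stays bounded, and
$$\lim_{R\to\infty}\limsup_{v\to0}\nu_v(|z|>R)=0. \tag{A.2}$$

*Condition* E1. Put $D=U(x+z/v)-U(x)$ and $t=\langle\vartheta,z\rangle$. Then
$$e^{-aU}Pe^{aU}(x)-1=\kappa v^\gamma\int(e^{aD}-1)e^{-D_+}\,\nu_v(dz),$$
where the integrand is zero if $x+z/v\notin\mathscr X$. As a function of $D$, the integrand is bounded by 1 and Lipschitz, uniformly in $a\in[0,1]$. In particular $Pe^{aU}\le2e^{aU}$ everywhere.

For fixed $R$, (A1) gives $D=t+o(1)|z|^2$ on $|z|\le R$, so there we may replace $D$ by $t$. By symmetry only the even part of the integrand contributes. As in Mengersen and Tweedie (1996), it factorises as
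$$-\tfrac12(1-e^{-a|t|})(1-e^{-(1-a)|t|}).$$
On $|z|\le R$ this function, divided by $|z|^2$, is Lipschitz in $(a,\vartheta)$, uniformly in $z$. The convergence to $\mathcal L$ is therefore uniform in these parameters. With (A.2) we obtain
$$e^{-aU}Pe^{aU}-1=-\kappa v^\gamma\{s_\gamma(a)+o(1)\}. \tag{A.3}$$

The value $s_2(a)=a(1-a)$ is immediate. For $\gamma<2$, a one-dimensional marginal of $\nu$ is proportional to $|t|^{-1-\gamma}dt$, so the value is
$$\frac{\int_0^\infty(1-e^{-at})(1-e^{-(1-a)t})\,t^{-1-\gamma}dt}{2\int_0^\infty(1-\cos t)\,t^{-1-\gamma}dt}=\frac{-\Gamma(-\gamma)\{a^\gamma+(1-a)^\gamma-1\}}{-2\Gamma(-\gamma)\cos(\pi\gamma/2)}=s_\gamma(a).$$
The case $\gamma=1$ follows by continuity. Now (A.1) and (A.3) give E1.

*Choice of $Q$ and $\Theta$.* Let $g_a$ be the odd part of $t\mapsto e^{at-t_+}$, that is,
$$g_a(t)=\tfrac12\operatorname{sgn}(t)\,(e^{-(1-a)|t|}-e^{-a|t|}).$$
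For fixed $R$, uniformly in $a\in[0,1]$,
$$\int_{|z|\le R}z\,e^{aD-D_+}\nu_v(dz)=\int_{|z|\le R}z\,g_a(t)\,\nu_v(dz)+o(1)=\vartheta\int_{|z|\le R}t\,g_a(t)\,\nu_v(dz)+o(1). \tag{A.4}$$
The first equality follows as above. For the second, let $\vartheta'$ be a unit vector orthogonal to $\vartheta$. The function $\langle\vartheta',z\rangle g_a(t)\mathbb 1_{\{|z|\le R\}}$ changes sign under a reflection, so $\mathcal L$ vanishes on it. Uniformity in $(a,\vartheta,\vartheta')$ follows from the same Lipschitz argument.

By a diagonal argument, (A.4) remains valid for some step function $R=R(|x|)\to\infty$ with $R\le|x|^{\eta/4}$. For large $|x|$, let $Q(x,\cdot)$ be the restriction of $P(x,\cdot)$ to the ball of radius $R/v=o(|x|)$ about $x$. Elsewhere let $Q=P$. Set $\Theta(x):=|\hat x-\mathbf e|^2$, with $\Theta(0):=0$.

*Condition* E2b. By (A.2),
$$0\le e^{-aU}(P-Q)e^{aU}\le\kappa v^\gamma\nu_v(|z|>R)=o(v^\gamma).$$
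So (i) follows from (A.1) and (A.3). The unit ball about $(s/u_*)^{1/\eta}\mathbf e$ has π-measure $e^{-(1+o(1))s}$, which gives (iii).

For (ii), let $a$ range over a compact subset of $(0,1)$. Then $|t\,g_a(t)|\le K(1\wedge t^2)$, so the last integral in (A.4) is bounded. Under the tilted kernel $Q_a(x,\cdot)$ of Lemma 3, the displacement thus has mean $v^{\gamma-1}\{O(1)\vartheta+o(1)\}$. Its second moment is $O(R^2v^{\gamma-2})$.

The vector $|x|\nabla\Theta(x)$ is orthogonal to $\hat x$ and has norm at most $2\Theta^{1/2}$. The map $\nabla U_0/|\nabla U_0|$ is Lipschitz on the unit sphere and fixes $\mathbf e$, so $|\vartheta-\hat x|\le K\Theta^{1/2}+o(1)$. Hence
$$|x|\,|\langle\nabla\Theta,\vartheta\rangle|\le K\Theta+o(1).$$
Since $\nabla^2\Theta=O(|x|^{-2})$, Taylor's formula gives
$$Q_a\Theta-\Theta\le\frac{v^{\gamma-1}}{|x|}\Big\{K\Theta+o(1)+\frac{KR^2}{v|x|}\Big\}.$$
Finally $v^{\gamma-1}/|x|\asymp U^{-1/\beta}$ and $R^2/(v|x|)=O(|x|^{-\eta/2})$, which proves (ii). □

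### A.2. Proof of Lemma 2

Level sets are compact, and their complements are accessible by (N1). Since $U(z+y)\le U(z)+U(y)$, (N2–3) show that $Pe^{aU}$ is locally bounded.

Let $v=|\nabla U(x)|=2r_0\sigma^{-2}|x|^{1-d}$ and $z=F(x)$. By (N3), $|z|\sim|x|$ and
$$U(z)-U(x)=-\big(\tfrac12\sigma^2+o(1)\big)v^2.$$

Put $D=U(z+W_1)-U(z)$. On the event $|W_1|\le|z|/2$,
$$|D|\le Kv|W_1|,\qquad D=\langle\nabla U(z),W_1\rangle+O(|z|^{\eta-2}|W_1|^2),$$
and $|z|^{\eta-2}=o(v^2)$. On the complementary event, $D\le U(W_1)$, and the contribution is exponentially small in $|z|$ by (N2). A second-order expansion, justified by the exponential moment, gives
$$\mathbb Ee^{aD}=1+\big(\tfrac12a^2\sigma^2+o(1)\big)v^2.$$
Therefore
$$e^{-aU}Pe^{aU}-1\sim-\tfrac12\sigma^2a(1-a)v^2=-\omega s_2(a)U^{-1/\rho}.\qquad\square$$
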